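# FINITE SCENARIO SETS DO NOT HAVE SCALAR CODES: THE EXACT DIMENSION OF SEPARATE AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural surrogates for two-stage robust optimization often encode the first-stage decision and the scenario separately. The dimension lower bound that motivates the Conditional Set Decoder (CSD) concerns continuous uncertainty. It says nothing about discrete disruptions, since the scenarios of one instance can simply be numbered. A trained encoder, however, serves many instances, continuously and without regard to the order of their components. We ask how many dimensions a finite scenario set then requires. Consider $n$ components with distinct attributes in $\mathbb R^p$, binary decisions and disruptions, and the value $Q(x,\xi)=x^\top\xi$. Let $N$ be the largest power of two not exceeding $n$. When $p-1$ is a power of two, we prove that the least scenario dimension is exactly $(p-1)(N-1)+1$ for every $n\ge2$. For facilities in the plane it is $2^{\lfloor\log_2 n\rfloor}$, whereas conditional aggregation needs one dimension. For every $p\geq2$ and disruption budget $\Gamma\le n/2$, it is $\Theta(p\Gamma)$. In the plane, if $\Gamma\le n/2$ is a power of two, then $2\Gamma$ dimensions give zero error, while $2\Gamma-1$ give no better uniform error than a constant prediction. The lower bounds hold for encoders and value heads of any size.

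## 1 INTRODUCTION

A planner opens some of $n$ facilities, an adversary disables at most $\Gamma$ of them, and the planner pays for the lost service. Writing $x,\xi\in\{0,1\}^n$ for the opened and disabled facilities, the simplest second-stage value is

$$Q(x,\xi)=\min_{y\ge0}\{\mathbf 1^\top y: y_i\ge x_i\xi_i\ \text{for all } i\}=x^\top\xi. \tag{1}$$

Learning-augmented column-and-constraint generation (C&CG) replaces such values by a network. Its adversarial problem (AP) then maximizes the network over scenarios (Dumouchelle et al., 2024).

The CSD paper (Anonymous, 2027) compares two designs for this network. Conditional aggregation computes (1) with one pooled number, $\sum_i\mathrm{ReLU}(x_i+\xi_i-1)$. Separate aggregation compresses $\xi$ before seeing $x$, and that paper's Theorem 1 shows that it needs $n$ dimensions when $\xi$ ranges over $[0,1]^n$. Its Appendix A.2 observes that finiteness alone yields no such bound, because each scenario can receive its own real number. Yet its largest empirical gap occurs on its one benchmark with finitely many scenarios.

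That observation is correct for a fixed instance. In practice each feature row also carries static attributes, such as a location or a cost, and the same encoder is applied as these attributes vary. This raises a question: **can the scenarios be numbered consistently across instances, and if not, how many coordinates are needed?**

Counting dimensions does not answer it. The value (1) ignores the attributes, the value head can learn them from the decision encoder, and only finitely many scenarios remain to be distinguished. The obstruction is that components can continuously exchange places.

Our contributions are:

- We show that every low-dimensional invariant encoder gives the same code to two large disjoint scenarios, on an instance with well-separated attributes (Theorem 1).
- We determine the least dimension for every $n$ when $p=2,3,5,9,17,\dots$ (Theorem 2), and within a constant factor for all $p$ and all budgets (Corollary 3).
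- We show that exact worst-scenario identification obeys the same lower bound. Under a size condition, finding a scenario within one unit of the worst needs only a scalar (Proposition 5).

## 2 RELATED WORK

**Set representations and aggregation.** Known dimension bounds for Deep Sets (Zaheer et al., 2017) concern universality or injectivity on multisets (Wagstaff et al., 2022; Amir et al., 2023). Syed et al. (2026) use the Borsuk–Ulam theorem to show that universality on $n$ points in $\mathbb R^p$ requires pooled width at least $p(n-1)$. These lower bounds use either the additive form of the encoder or the need to recover continuous inputs. Neither is available here. We allow any continuous invariant encoder, including attention, and all continuous inputs are known to the head.

**Embeddings of finite coverings.** Our question asks for the least $d$ such that the covering of configuration space by subsets embeds in a trivial $\mathbb R^d$-bundle. Embeddings of coverings were studied by Hansen (1978) and Duvall & Husch (1979). General position gives $d\le(p-1)(n-1)+1$. The index estimate of Blagojević et al. (2015) for elementary abelian groups gives $d\ge(p-1)N/2+1$. These bounds can differ by a factor approaching four. Theorem 2 improves both and makes them meet. We know of no earlier determination of this dimension.

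**Topological tools.** Our hard instances are two-colored versions of the iterated sphere configurations of Hưng (1990); see also Blagojević et al. (2021). Our upper bound uses a transfer argument for stable cohomotopy Euler classes. That method is due to Crabb and was extended by Baris (2026) to compute the Schwarz genus of configuration spaces. The sizes $n=2N-1$ lie just outside the stable range, and we compute the additional obstruction directly.

## 3 PRELIMINARIES

### 3.1 Instances and scenarios

Throughout, $n,p\ge2$ and $1\le\Gamma\le n$. An instance is a point of

$$F_n=\{(a_1,\dots,a_n)\in(\mathbb R^p)^n:a_i\ne a_j\text{ for }i\ne j\}.$$

The symmetric group $\Sigma_n$ acts by relabeling. We identify binary vectors with subsets of $[n]$. The scenario set is $\Xi_\Gamma=\{S\subseteq[n]:|S|\le\Gamma\}$, and $Q(x,S)=|x\cap S|$. We count $1$ as a power of two.

### 3.2 Separately encoded surrogates

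A *scenario code* of dimension $d$ is a continuous map

$$E:F_n\times\Xi_\Gamma\to\mathbb R^d,\qquad E(\sigma a,\sigma S)=E(a,S)\quad(\sigma\in\Sigma_n).$$

This includes every continuous encoder $\rho(\sum_i\phi(a_i,\xi_i))$, whatever its pooled width. A *separate surrogate* has the form

$$\widehat Q(a,x,S)=G\big(E_x(a,x),E(a,S)\big). \tag{2}$$

Here $E_x$ is continuous and invariant, of any finite dimension, and $G$ is arbitrary. Let $D(n,p,\Gamma)$ be the least $d$ for which some surrogate (2) equals $Q$ on all instances.

Call $E$ *separating* if $E(a,\cdot)$ is injective for every $a$. Appendix A.1 shows that $D(n,p,\Gamma)$ is the least dimension of a separating code. It also shows that such a code suffices for every permutation-invariant recourse function. Our upper bounds therefore apply well beyond (1).

## 4 MOTIVATION

Place two facilities at $u$ and $-u$, where $u\in S^{p-1}$, and let $e(u)$ be the code of the scenario disabling the facility at $u$. By invariance, the scenario disabling the other facility has code $e(-u)$. If $d<p$, the Borsuk–Ulam theorem gives an instance on which the two codes agree. Two scenarios already require $p$ dimensions.

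Independent copies of this example do not add up. If one facility is disabled in each of several pairs $c_j\pm u_j$, the signs $\epsilon_j$ are determined by the single vector $\sum_j3^{-j}\epsilon_ju_j\in\mathbb R^p$. The bound grows when the pairs also rotate around one another, recursively.

**Theorem 1** (Disjoint-scenario collision). *Let $\beta\le p-1$ and $\gamma\le\min\{\Gamma,n/2\}$ be powers of two. For every scenario code of dimension*

$$d\le\beta(2\gamma-1),$$

*there are an instance $a$ and disjoint scenarios $S,T$ of size $\gamma$ with $E(a,S)=E(a,T)$. The instance belongs to a compact family independent of $E$. Its attributes indexed by $S\cup T$ lie in a ball of radius $3/2$ and have mutual distances at least $2\gamma^{-\log_23}$.*

For the decisions $x=S$ and $x=T$, the difference $Q(x,S)-Q(x,T)$ equals $\gamma$ and $-\gamma$, respectively. The surrogate predicts a tie in both cases. It therefore misses a decision-conditioned ranking reversal of margin $\gamma$, and its uniform value error is at least $\gamma/2$. Appendix A.2 gives the proof.

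## 5 THE EXACT DIMENSION

### 5.1 Matching codes

**Theorem 2** (Dimension of a finite scenario set). *Let $N$ be the largest power of two not exceeding $n$, and let $\Gamma\ge N/2$. If $p-1$ is a power of two, then*

$$D(n,p,\Gamma)=(p-1)(N-1)+1. \tag{3}$$

*For every other $p$, the right side is an upper bound if $n\ne2N-1$. One more dimension suffices if $n=2N-1$.*

Table 1: Least scenario dimension with an unrestricted budget.

| Number of components | 2–3 | 4–7 | 8–15 | 16–31 |
|---|---|---|---|---|
| Separate, $p=2$ | 2 | 4 | 8 | 16 |
| Separate, $p=3$ | 3 | 7 | 15 | 31 |
| Separate, $p=5$ | 5 | 13 | 29 | 61 |
| Separate, one fixed instance | 1 | 1 | 1 | 1 |
| Conditional (pooled dimension) | 1 | 1 | 1 | 1 |

The number of components can thus almost double at no cost. The upper bound has three steps, given in Appendices A.3–A.5. We first separate one pair of scenarios at a time, using the fact that $\binom jg$ is odd when $g$ is the largest power of two dividing $j$. We then combine the pairwise separations into one code. When $n=2N-1$, each triple of scenarios presents a further obstruction, which we show to vanish.

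The map applied after pooling is essential to this saving. Put $k=\min\{\Gamma,\lfloor n/2\rfloor\}$. Any two $k$-point sets lie in a common instance. Hence, if $\sum_i\phi(a_i,\xi_i)$ is separating, then

$$A\mapsto\sum_{z\in A}\big(\phi(z,1)-\phi(z,0)\big)$$

is injective on $k$-point sets. Invariance of domain forces pooled width at least $pk$. For fifteen planar facilities and an unrestricted budget, the pooled vector needs at least 14 coordinates, but the final code needs only 8.

### 5.2 Disruption budgets and ReLU networks

**Corollary 3** (All budgets). *With $k=\min\{\Gamma,\lfloor n/2\rfloor\}$,*

$$pk/2<D(n,p,\Gamma)\le2pk.$$

*If $p=2$ and $\Gamma\le n/2$ is a power of two, then the least uniform error of a separate surrogate with scenario dimension $d$ is $\Gamma/2$ for $d<2\Gamma$ and zero for $d\ge2\Gamma$.*

The constant prediction $\Gamma/2$ already has error $\Gamma/2$. Below the threshold, the encoder contributes nothing to uniform accuracy.

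**Proposition 4** (ReLU realization). *On any compact family of instances, $Q$ has an exact representation (2) with scenario dimension $D(n,p,\Gamma)$, in which both encoders are sum-pooled ReLU networks and $G$ is a ReLU network.*

The proposition places no bound on the hidden or pooled widths.

### 5.3 Use in C&CG

The *regret* of a surrogate is the largest value of $\max_SQ(x,S)-Q(x,\widehat S)$ over instances $a$, decisions $x$, and maximizers $\widehat S$ of $\widehat Q(a,x,\cdot)$.

**Proposition 5** (Worst-scenario identification). *Let $\Gamma\le n/2$, and let $\beta,\gamma$ be as in Theorem 1.*

*(a) Regret zero requires $d\ge\beta(2\gamma-1)+1$.*

*(b) If $\Gamma(n-\Gamma)\ge2(p-1)(n-1)$, then regret at most one is attainable with $d=1$.*

For example, take $n\ge8$ planar facilities and $\Gamma=4$. Exact values, any uniform error below that of a constant, and an exact learned AP each require precisely eight dimensions. A learned AP that may miss one disruption requires one. Appendix A.6 proves Corollary 3 and both propositions.

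## 6 CONCLUSION

A finite scenario set has a nontrivial latent dimension once one invariant encoder must serve all instances. For planar attributes and unrestricted disruptions, this dimension is the largest power of two not exceeding the number of components. The representational advantage of conditional aggregation therefore persists under discrete uncertainty.

The lower bounds are worst-case statements, and they rely on invariance under relabeling. Index features, such as those in the CSD paper's facility-location rows, give up that invariance and permit the code $\sum_i2^i\xi_i$. We therefore do not claim to explain that paper's measured gaps. The exact dimension for the remaining $p$ is open. Formula (3) does not extend unchanged: Appendix A.7 shows that $D(4,4,2)\le8$, where the formula would give 10.

## REFERENCES

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

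Anonymous. Conditional Set Decoder for learning-augmented column-and-constraint generation. Under review at *ICLR*, 2027.

N. Baris. The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp. arXiv:2612.29248, 2026.

P. Blagojević and G. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.*, 200, 2014.

P. Blagojević, W. Lück, and G. Ziegler. Equivariant topology of configuration spaces. *J. Topology*, 8, 2015.

P. Blagojević, F. Cohen, W. Lück, and G. Ziegler. On complex highly regular embeddings and the extended Vassiliev conjecture. *IMRN*, 2016.

P. Blagojević, F. Cohen, M. Crabb, W. Lück, and G. Ziegler. *Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art*. Springer, 2021.

F. Cohen. The homology of $\mathcal C_{n+1}$-spaces, $n\geq 0$. In *The Homology of Iterated Loop Spaces*. Springer, 1976.

M. Crabb and I. James. *Fibrewise Homotopy Theory*. Springer, 1998.

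J. Dumouchelle, E. Julien, J. Kurtz, and E. Khalil. Neur2RO: Neural two-stage robust optimization. In *ICLR*, 2024.

P. Duvall and L. Husch. Embedding finite covering spaces into bundles. *Topology Proc.*, 4, 1979.

V. L. Hansen. Embedding finite covering spaces into trivial bundles. *Math. Ann.*, 236, 1978.

N. H. V. Hưng. The mod 2 equivariant cohomology algebras of configuration spaces. *Pacific J. Math.*, 143, 1990.

N. Steenrod. *The Topology of Fibre Bundles*. Princeton, 1951.

A. Syed, A. Nambiar, and J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, and I. Posner. Universal approximation of functions on sets. *JMLR*, 23, 2022.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Poczos, R. Salakhutdinov, and A. Smola. Deep Sets. In *NeurIPS*, 2017.

## A PROOFS

Put $b=p-1$. A map from a space with an involution to a sphere is *odd* if it is equivariant for the antipodal action. Coefficients are integral unless stated otherwise. We use the following results.

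**(F1)** $F_n$ equivariantly deformation retracts onto a finite regular free $\Sigma_n$-complex $K_n$ of dimension $b(n-1)$ (Blagojević & Ziegler, 2014, Theorem 3.13).

**(F2)** The cohomology of the ordered configuration space of $\mathbb R^{m+1}$ is free abelian. It is generated by the degree-$m$ classes $\iota_{ij}$ pulled back from $S^m$ along the pairwise direction maps. The relations are $\iota_{ji}=(-1)^{m+1}\iota_{ij}$, $\iota_{ij}^2=0$, and the vanishing of the *Arnold elements* $\iota_{ij}\iota_{jk}+\iota_{jk}\iota_{ki}+\iota_{ki}\iota_{ij}$. For $n$ points the top group has rank $(n-1)!$ (Cohen, 1976).

**(F3)** If $2^s>p$, every positive-degree class in $H^*(F_n/\Sigma_n;\mathbb F_2)$ has zero $2^s$-th power (Blagojević et al., 2016, Theorem 3.1).

**(F4)** A real vector bundle $\eta$ of rank $q+1$ over a finite complex $B$ has a natural, multiplicative Euler class $\varepsilon(\eta)$ in twisted stable cohomotopy $\pi_s^0(B;-\eta)$. It vanishes if $\eta$ has a nowhere-zero section. The converse holds when $q\geq2$ and $\dim B\le2q-1$ (Crabb & James, 1998, Part II, §4; see also Baris, 2026, Lemma 3.1).

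We also need a standard consequence of (F2). Fix an index $i_0$. For each ordering $i_1,\dots,i_{n-1}$ of the other indices, map $(S^b)^{n-1}$ into $F_n$ by setting $a_{i_0}=0$ and $a_{i_r}=ru_r$. These *concentric cycles* pair with the monomials $\iota_{i_0i_1}\iota_{i_1i_2}\cdots\iota_{i_{n-2}i_{n-1}}$ by a diagonal matrix with diagonal entries $\pm1$. They therefore form a basis of $H_{b(n-1)}(F_n)$. In particular, the top homology and cohomology are free modules over the group ring of the stabilizer of $i_0$.

### A.1 Reduction to separating codes

If $E(a,S)=E(a,T)$ with $S\ne T$, choose $x=\{i\}$ with $i\in S\triangle T$. The two values differ, so (2) is not exact.

Conversely, let $E$ be separating. Let $E_x$ list the sums $\sum_i(a_i,x_i)^\alpha$ over all monomials of degree at most $n$. These sums determine the multiset of rows. Suppose $(a,x,S)$ and $(a',x',S')$ have the same two codes. Then $(a',x')=\sigma(a,x)$ for some $\sigma$, and $E(a',\sigma S)=E(a',S')$ gives $S'=\sigma S$. Every invariant function of $(a,x,S)$ is thus a function of the two codes.

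It is enough to construct a separating code for each cardinality $|S|$. These codes can be combined by composing them with homeomorphisms of $\mathbb R^d$ onto disjoint open balls.

### A.2 Proof of Theorem 1

**The family of instances.** Define closed manifolds $X_i$ with free involutions $\nu$. Start with $X_0=S^\beta$ and $\nu u=-u$, and set

$$X_{i+1}=(X_i\times X_i\times S^\beta)/\big((y,z,u)\sim(z,y,-u)\big),\qquad \nu[y,z,u]=[\nu y,\nu z,u].$$

The dimension of $X_i$ is $m_i=\beta(2^{i+1}-1)$. Regard $S^\beta$ as a unit sphere in $\mathbb R^p$, and define point sets by

$$A(u)=\{u\},\qquad A[y,z,u]=\big(u+\tfrac13A(y)\big)\cup\big(-u+\tfrac13A(z)\big).$$

By induction, for $y\in X_i$ the sets $A(y)$ and $A(\nu y)$ are disjoint and have $2^i$ points each. Their points have norm less than $3/2$ and mutual distances at least $2\cdot3^{-i}$. Indeed, each step places two clusters in the open balls of radius $1/2$ around $u$ and $-u$.

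**Lemma 6.** *The class $t\in H^1(X_i/\nu;\mathbb F_2)$ of the double covering satisfies $t^{m_i}\ne0$.*

*Proof.* For $i=0$ the quotient is $\mathbb{RP}^\beta$. Assume the claim for $i$, and write $r=m_i$. Since $\dim X_i=r$, there is a smooth odd map $\varphi:X_i\to S^r$. Counting preimages of a regular value shows that its mod 2 degree equals that of the quotient map. This degree is $\langle t^r,[X_i/\nu]\rangle=1$.

Let $X'$ be constructed from $S^r$ as $X_{i+1}$ is constructed from $X_i$. The map $\varphi\times\varphi\times\mathrm{id}$ induces a map $X_{i+1}/\nu\to X'/\nu$ of odd degree that preserves $t$. It suffices to prove $t^{2r+\beta}\ne0$ on $X'/\nu$.

Let $\lambda$ be the tautological line bundle on $\mathbb{RP}^\beta$, let $s=w_1(\lambda)$, and put $\eta=\mathbb R^{r+1}\oplus(r+1)\lambda$. The substitution $(v,w)=(y+z,y-z)$ identifies $X'/\nu$ with the hypersurface $\langle v,w\rangle=0$ in the projective bundle $\mathbb P(\eta)$. Under this identification $t$ is the tautological class. The hypersurface is the transverse zero set of a section of $\lambda$, so it is dual to $s$.

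Integration over the fiber of $\mathbb P(\eta)$ sends $t^{2r+1+j}$ to the degree-$j$ part of $w(\eta)^{-1}=(1+s)^{-r-1}$. Hence

$$\langle t^{2r+\beta},[X'/\nu]\rangle=\langle s\,t^{2r+\beta},[\mathbb P(\eta)]\rangle=[s^{\beta-1}]\,(1+s)^{-r-1}.$$

Since $\beta$ is a power of two dividing $r$, we have $(1+s)^r\equiv1\pmod{s^\beta}$. The coefficient is therefore that of $s^{\beta-1}$ in $(1+s)^{-1}$, which is $1$. □

Now let $\gamma=2^i$. For $y\in X_i$, form an instance from $A(y)\cup A(\nu y)$ and $n-2\gamma$ stationary points outside the ball of radius $3/2$. Let $e(y)$ be the code of the scenario disabling $A(y)$. By invariance, $e$ does not depend on the labeling and is continuous.

The points $y$ and $\nu y$ give the same unlabeled instance. If $e(y)\ne e(\nu y)$ for every $y$, normalizing the difference gives an odd map $X_i\to S^{d-1}$. This forces $t^d=0$, contradicting Lemma 6 because $d\le m_i$. □

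### A.3 Separating pairs of scenarios

If $n\le3$, two distinct scenarios of equal size differ by one exchange. The code $\sum_{i\in S}a_i\in\mathbb R^p$ separates them, which gives the upper bound in Theorem 2. In Appendices A.3–A.5 we therefore assume $N\ge4$ and put

$$m=b(N-1)\ge3.$$

**Lemma 7** (Descent along odd coverings). *Let $Y$ be a finite free $\mathbb Z/2$-complex of dimension at most $2q-1$, where $q\ge2$. Let $\widetilde Y\to Y$ be an equivariant covering with an odd number $\ell$ of sheets. If $\widetilde Y$ has an odd map to $S^q$, then so does $Y$.*

*Proof.* Let $L$ be the line bundle associated with $Y\to B=Y/(\mathbb Z/2)$. Odd maps to $S^q$ correspond to unit sections of $(q+1)L$. By (F4), we must show that $\varepsilon=\varepsilon(L)^{q+1}$ vanishes.

The bundle $L$ is pulled back from an odd-dimensional real projective space. All cohomology groups of that space with coefficients in the twisted integers $\mathbb Z^L$ are $0$ or $\mathbb Z/2$. By the Atiyah–Hirzebruch spectral sequence, its $(-L)$-twisted stable cohomotopy groups are finite 2-groups. Thus a power of two annihilates $\varepsilon$.

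By hypothesis, $\varepsilon$ pulls back to zero on $\widetilde Y/(\mathbb Z/2)$. Applying the transfer gives $\mathrm{tr}(1)\,\varepsilon=0$. Here $\mathrm{tr}(1)=\ell+z$, where $z\in\pi_s^0(B)$ vanishes on the 0-skeleton and is consequently nilpotent. Since $\ell\varepsilon=-z\varepsilon$, a power of $\ell$ also annihilates $\varepsilon$. Hence $\varepsilon=0$. □

Let $Y_j=F_{2j}/(\Sigma_j\times\Sigma_j)$ be the space of ordered pairs $(A,B)$ of disjoint $j$-point sets, with the involution exchanging them. By (F1), we may replace it by an equivariantly homotopy equivalent finite free complex of dimension $b(2j-1)$. In particular, it has an odd map to $S^{b(2j-1)}$.

**Lemma 8.** *For $1\le j\le N-1$, there is an odd map $f_j:Y_j\to S^m$. For $j\ne N/2$, it can be chosen so that $f_j^*[S^m]=0$ in $H^m(Y_j)$.*

*Proof.* For $j=N/2$, the dimension of $Y_j$ is $m$, so a map exists.

For $j\ne N/2$, let $g$ be the largest power of two dividing $j$. Then $g\le N/4$, and $\binom jg$ is odd. Choosing $g$-point subsets of both $A$ and $B$ defines an equivariant covering of $Y_j$ with $\binom jg^2$ sheets. This covering maps equivariantly to $Y_g$, and hence to $S^{m-1}$. Lemma 7 gives an odd map from the $(2m-3)$-skeleton of $Y_j$ to $S^{m-1}$.

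Suppose $\dim Y_j\le2m-2$. The inclusion $S^{m-1}\subset S^m$ is null-homotopic, so the map extends into $S^m$ over one cell of each remaining orbit. Extend it to the other cells equivariantly. Since $m\le2m-3$, restriction to the $(2m-3)$-skeleton is injective on $H^m$. Thus $f_j^*[S^m]=0$.

In general $\dim Y_j\le2m-b$, so the only remaining case is $b=1$ and $j=N-1$. Identify the plane with $\mathbb C$. Since $j$ is odd, the nonzero resultant $\prod_{z\in A,\,w\in B}(z-w)$ changes sign when $A$ and $B$ are exchanged. Normalizing it gives an odd map into $S^1\subset S^m$, which also satisfies $f_j^*[S^m]=0$. □

### A.4 Combining the pairwise maps

Let $\mathcal S$ be the set of all scenarios of one cardinality. Let $C$ be the space of injections $\mathcal S\to\mathbb R^{m+1}$. A separating code on $\mathcal S$ is exactly a $\Sigma_n$-equivariant map $F_n\to C$.

Let $P$ be the space of families $(u_{ST})$ in $S^m$, indexed by distinct $S,T\in\mathcal S$, with $u_{TS}=-u_{ST}$. It is a product of spheres. Taking pairwise directions defines an equivariant map $C\to P$, which we regard as an inclusion by using its mapping cylinder.

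For distinct $S,T\in\mathcal S$, the number $j=|S\setminus T|$ is at most $\lfloor n/2\rfloor\le N-1$. We can therefore define an equivariant map $f:F_n\to P$ by

$$f_{ST}(a)=f_j\big(\{a_i:i\in S\setminus T\},\ \{a_i:i\in T\setminus S\}\big). \tag{4}$$

By (F2), $H^*(P)\to H^*(C)$ is onto and is an isomorphism below degree $2m$. Thus $H^*(P,C)$ is free and vanishes below degree $2m$. Both spaces are simply connected, so the pair $(P,C)$ is $(2m-1)$-connected.

If $n\le2N-2$, then $\dim K_n\le2m-1$. We can deform $f|_{K_n}$ equivariantly into $C$, one free orbit of cells at a time. Composing with the retraction in (F1) gives a separating code of dimension $m+1$.

If $n=2N-1$, then $\dim K_n=2m$. The same argument with $S^{m+1}$ in place of $S^m$ gives dimension $m+2$. This proves the upper bounds stated for general $p$.

### A.5 The boundary case $n=2N-1$

Assume now that $b$ is a power of two. We first choose the remaining pairwise map more carefully.

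**Lemma 9.** *The odd map $f_{N/2}$ can be chosen so that $f_{N/2}^*[S^m]$ pulls back to zero in $H^m(F_N)$.*

*Proof.* Put $\gamma=N/2\ge2$ and $M=F_\gamma/\Sigma_\gamma$. Let $Z=(M\times M)\setminus\Delta$, where $\Delta$ is the diagonal. Then $Y_\gamma\subset Z$. By (F1), $M$ is homotopy equivalent to a complex of dimension $h=b(\gamma-1)$, and $2h<m$.

*Step 1: the map $H_m(F_N)\to H_m(Z)$ is zero.* For $A\in M$, let $r(A)>0$ be the largest norm of a point of $A$. On a concentric cycle the outermost point has a fixed index. The image of the cycle therefore lies in $\{r(A)>r(B)\}$ or in $\{r(A)<r(B)\}$. Rescaling $A$ and $B$ shows that each of these subsets of $Z$ is homotopy equivalent to $M\times M$. Neither has homology in degree $m$. The concentric cycles generate $H_m(F_N)$, so the claim follows.

*Step 2: the $(m+1)$-skeleton of an equivariant triangulation of $Z$ has an odd map to $S^m$.* If $b=1$, the first $\gamma$ complex power sums embed $M$ in $\mathbb C^\gamma=\mathbb R^{m+1}$. Their normalized differences give the map.

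Otherwise $b$ and $m$ are even. Let $L$ be the line bundle of the double covering $Z\to\bar Z$, and let $t=w_1(L)$. The only obstruction is the Euler class $e\in H^{m+1}(\bar Z;\mathbb Z^L)$ of $(m+1)L$. This bundle has odd rank, so $e$ is the twisted Bockstein of $w_m((m+1)L)=t^m$ (Steenrod, 1951, §38).

The boundary of a tubular neighborhood of $\Delta$ gives an inclusion $\mathbb P(TM)\subset\bar Z$, on which $L$ is the tautological bundle. By excision, $H^*(\bar Z,\mathbb P(TM);\mathbb Z^L)$ is the equivariant cohomology of $(M\times M,\Delta)$ with sign coefficients. This pair has a model of dimension $2h$ that is free off the diagonal, so its cohomology vanishes above degree $2h$. It therefore suffices to prove that $e$ vanishes on $\mathbb P(TM)$.

Let $W$ be the rank $\gamma-1$ bundle on $M$ associated with the standard representation of $\Sigma_\gamma$. Then $TM=p(W\oplus\mathbb R)$. The bundle

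$$V=TM\oplus(p-2)W$$

has rank $p\gamma+(p-2)(\gamma-1)=m+1$. By (F3), $w(V)=w(W)^{2b}=1$, since $2b$ is a power of two exceeding $p$.

Over $\mathbb P(TM)$ we have $L\subset V$. The rank $m$ bundle $V/L$ has total class $(1+t)^{-1}$, so $w_1(V/L)=t$ and $w_m(V/L)=t^m$. Its Euler class is thus a lift of $t^m$ to $H^m(\mathbb P(TM);\mathbb Z^L)$. The Bockstein of $t^m$ vanishes, as required.

To finish, deform $Y_\gamma\to Z$ equivariantly into the $(m+1)$-skeleton and compose with the map of Step 2. This skeleton has the same $H_m$ as $Z$. By Step 1, the resulting map $F_N\to S^m$ is zero on $H_m$. It is also zero on $H^m$, since $F_N$ has free homology. □

Use the maps of Lemmas 8 and 9 in (4). We show that $f|_{K_n}$ deforms equivariantly into $C$.

**Reduction to triples.** Since $\dim K_n=2m$, there is a single obstruction. It lies in $H^{2m}_{\Sigma_n}(K_n;\Pi)$, where $\Pi=\pi_{2m}(P,C)\cong H_{2m}(P,C)$.

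For a triple $\tau=\{S,T,U\}\subseteq\mathcal S$, define $P_\tau,C_\tau,\Pi_\tau$ in the same way. By (F2), the Arnold elements form a basis of $H^{2m}(P,C)$, with one element for each triple. Restriction therefore gives an equivariant isomorphism $\Pi\cong\bigoplus_\tau\Pi_\tau$, with $\Pi_\tau\cong\mathbb Z$.

Let $\Sigma_\tau\le\Sigma_n$ be the stabilizer of $\tau$. By Shapiro's lemma, it suffices to show that every component

$$o_\tau\in H^{2m}_{\Sigma_\tau}(F_n;\Pi_\tau)$$

vanishes. By naturality, $o_\tau$ is the pullback of the universal obstruction $\theta\in H^{2m}_{\mathrm{Sym}(\tau)}(P_\tau;\Pi_\tau)$, taken in Borel cohomology. The underlying nonequivariant class of $\theta$ is the Arnold element, up to sign.

**Triples that do not involve every index.** Let $O=(S\cup T\cup U)\setminus(S\cap T\cap U)$. The three maps (4) depend only on the attributes indexed by $O$. The action of $\Sigma_\tau$ on $\tau$ factors through its action on $O$. Hence $o_\tau$ is pulled back from a free quotient of $F_{|O|}$. If $|O|<n$, it vanishes by (F1).

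Assume from now on that $O=[n]$. By the transfer, it suffices to show that $o_\tau$ restricts to zero on each Sylow subgroup $R$ of $\Sigma_\tau$, with the trivial group allowed.

**Case 1: $R$ fixes an index.** Then $H^{2m}(F_n)\otimes\Pi_\tau$ is a free $\mathbb Z[R]$-module. Since $K_n$ is a free complex of dimension $2m$, the group $H_R^{2m}(K_n;\Pi_\tau)$ is the group of coinvariants of this module. Restriction to the trivial group is the norm map, which is injective for a free module. The restriction of $o_\tau$ is a sum of products of classes $f_{ST}^*[S^m]\in H^m(F_n)$. These classes vanish by Lemmas 8 and 9.

**Case 2: $R$ fixes no index.** Since $n$ is odd, $R$ has odd order. It acts trivially on $\Pi_\tau$, and it acts on $\tau$ either trivially or cyclically.

Each index lies in exactly two of $S\triangle T$, $T\triangle U$, and $U\triangle S$. At most one of these sets has size $N$. Indeed, two such sets would cover $[2N-1]$ and meet in a single index. The third set would have size $2N-2\ne N$, so $R$ would fix that index.

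Let $R_0$ be the kernel of the action of $R$ on $\tau$. The three maps (4) descend to $F_n/R_0$. By Lemma 8, at least two of them pull $[S^m]$ back to zero there. Every product of two of the three classes therefore vanishes on $F_n/R_0$. If $R=R_0$, this proves $o_\tau|_R=0$.

Otherwise $R$ is a 3-group and $R/R_0=\mathbb Z/3$. Both $H^m(P_\tau)$ and $H^{2m}(P_\tau)$ are free $\mathbb Z[\mathbb Z/3]$-modules, and the Arnold element is the norm of $\iota_{ST}\iota_{TU}$. The Borel spectral sequence consequently gives

$$\theta|_{\mathbb Z/3}=\pm\,\mathrm{tr}(\iota_{ST}\iota_{TU})+c,\qquad c\in H^{2m}(B\mathbb Z/3).$$

The first term pulls back to the transfer of a zero class on $F_n/R_0$.

For the second term, each index distinguishes one member of $\tau$: the only member containing it, or the only member omitting it. The stabilizer in $R$ of any index is thus contained in $R_0$. Let $O'$ be an $R$-orbit in $[n]$. The homomorphism $R\to\mathbb Z/3$ factors through the image $\bar R$ of $R$ in $\mathrm{Sym}(O')$. The pullback of $c$ therefore comes from $F_{|O'|}/\bar R$.

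Now $|O'|$ is a power of three, so it is congruent to $1$ or $3$ modulo $8$, whereas $n\equiv7\pmod 8$. Hence $|O'|<n$, and this pullback vanishes by (F1).

All obstructions vanish, so there is a separating code of dimension $m+1$. Theorem 1 with $\beta=b$ and $\gamma=N/2$ gives the matching lower bound for every $n\geq2$. This completes the proof of Theorem 2. □

### A.6 Budgets, ReLU networks, and the learned AP

*Proof of Corollary 3.* Choose $\beta$ and $\gamma$ maximal in Theorem 1. Then $\beta\ge p/2$ and $2\gamma-1\ge k$, which gives the lower bound.

For the upper bound, encode the attributes of $S$ if $|S|\le n/2$, and those of its complement otherwise. The encoded set has some size $j\le k$. Whitney's theorem embeds the $pj$-manifold $F_j/\Sigma_j$ in $\mathbb R^{2pj}$. For $p=2$, the first $j$ complex power sums embed it in $\mathbb R^{2j}$.

For the final statement, apply Theorem 1 with $\beta=1$ and $\gamma=\Gamma$. It gives error at least $\Gamma/2$ when $d<2\Gamma$, and a constant attains that error. □

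*Proof of Proposition 4.* Enlarge the compact family so that it is invariant, and take exact codes $(E_x,E)$. For $q=0,\dots,n$, let $Z_q$ be the set of code pairs of inputs with value $q$. These sets are compact and pairwise disjoint.

On a compact invariant domain, each encoder is a continuous function of the monomial sums of its rows, since those sums separate orbits. It can therefore be approximated uniformly by a sum-pooled ReLU network with the same output dimension. For close enough approximations, the corresponding compact sets $Z_q'$ remain disjoint.

Some ReLU network is within $1/4$ of $q$ on every $Z'_q$. Compose it with a continuous piecewise-linear function equal to $q$ on each interval $[q-1/4,q+1/4]$. This gives the head. □

*Proof of Proposition 5.* (a) Suppose $d\le\beta(2\gamma-1)$. In Appendix A.2, add the same $\Gamma-\gamma$ stationary points to both scenarios. This is possible because $n\ge\Gamma+\gamma$. The same argument gives distinct scenarios $S,T$ of size $\Gamma$ with equal codes. For $x=S$, the only worst scenario is $S$. If $S$ maximizes the surrogate, then so does $T$. In either case some learned maximizer is not a worst scenario.

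(b) Subdivide $K_n$ barycentrically. The action on vertices is free, and the vertices of any simplex lie in different orbits. Assign algebraically independent real numbers to the orbits of pairs $(v,S)$, where $v$ is a vertex. Extend affinely over simplices and compose with the retraction in (F1). This defines a scalar code $E$.

Fix a point of a simplex with vertices $v_0,\dots,v_r$. Join two scenarios when their codes agree at that point, and take a spanning forest of this graph. Suppose the forest contains $r+1$ edges $ST$. Then the square matrix with entries $E(v_i,S)-E(v_i,T)$ annihilates the vector of barycentric coordinates. However, the edge differences of a forest are linearly independent. The determinant is therefore a nonzero integer polynomial in algebraically independent numbers, a contradiction.

The forest thus has at most $r\le b(n-1)$ edges. On each instance, at most $2b(n-1)$ scenarios share their code with another scenario.

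Take $E_x$ as in Appendix A.1. Let the head return the least value $Q(x,S)$ among the scenarios of the instance having the given code. Then $\widehat Q\le Q$, with equality on uniquely coded scenarios.

Choose a worst scenario of size $\Gamma$. Together with its $\Gamma(n-\Gamma)$ single exchanges, it gives more than $2b(n-1)$ scenarios of value at least $\max_SQ(x,S)-1$. One of these is uniquely coded. Every learned maximizer $\widehat S$ therefore satisfies

$$Q(x,\widehat S)\ge\widehat Q(a,x,\widehat S)\ge\max_SQ(x,S)-1.\qquad\square$$

### A.7 The restriction on the attribute dimension

For $p=4$, the space of two-point sets is

$$\mathbb R^4\times\big((\mathbb R^4\setminus\{0\})/\pm\big)\cong\mathbb R^5\times\mathbb{RP}^3.$$

By Gram–Schmidt, the linearly independent ordered pairs in $\mathbb R^3$ form an open subset of $\mathbb R^6$ homeomorphic to $\mathbb R^3\times SO(3)\cong\mathbb R^3\times\mathbb{RP}^3$. The space of two-point sets therefore embeds in $\mathbb R^8$. Singletons need only four coordinates, so $D(4,4,2)\le8$.
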